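# Sharp relaxation conditions at the reflection endpoint for inertial relaxed gradient CQ algorithms on the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Jiang proved the convergence of two inertial relaxed gradient CQ algorithms with step size $\rho_nf/(\|\nabla f\|^2+\theta_n)$ when $\inf_n\rho_n(4-\rho_n)>0$. We determine how close $\rho_n$ may come to $4$. Let $0<\inf_n\rho_n\le\rho_n\le4$, $0\le\theta_n\le1$ and $d_n=\rho_n(4-\rho_n+\theta_n)$, and allow $m$ gradient steps per iteration. The first algorithm converges weakly to a solution of every consistent problem if and only if the sums of $d_n$ over windows of some fixed length are eventually bounded away from zero. The condition $\sum d_n=\infty$, which is exact in finite dimensions, is not enough even for compact operators. For problems with closed range and nonnegative level functions, it is exact when $m$ is odd, while the window condition remains necessary when $m$ is even. For the viscosity algorithm we prove strong convergence under a weaker window condition and show, for even $m$, that it is sharp in two regimes.

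**Keywords** Split equality problem, relaxed gradient CQ algorithm, self-adaptive step size, weak and strong convergence, counterexample.

**MSC(2010)** 47H09, 47J25, 65K10.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Hilbert spaces, let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, and let $C=\{\lambda\le0\}\subset E_1$ and $Q=\{\delta\le0\}\subset E_2$ be level sets of convex functions. The split equality problem of Moudafi [8] asks for a point of

$$\Omega=\{(x,y)\in C\times Q: Ax=By\}.$$

It contains the split feasibility problem [4], for which Byrne [3] introduced the CQ algorithm. Relaxed versions of that algorithm replace $C$ and $Q$ by the half-spaces

$$C_n=\{x:\lambda(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad Q_n=\{y:\delta(y_n)\le\langle\zeta_n,y_n-y\rangle\},$$

where $\xi_n\in\partial\lambda(x_n)$ and $\zeta_n\in\partial\delta(y_n)$.

López et al. [7] removed the need for operator norms by a step size of Polyak type. Kesornprom et al. [6] used two gradient steps and a safeguard $\theta_n$. Wang, Li and Jiang [15] added inertia and treated the split equality problem. With $X=(x,y)$ and $f(X)=\frac12\|Ax-By\|^2$, their method is as follows.

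**Algorithm 1.1** (Wang, Li and Jiang). Choose $X_0,X_1$ and compute

$$X_{n+1}=P_{C_n\times Q_n}R_n^2\big(X_n+\alpha_n(X_n-X_{n-1})\big),\qquad R_nX=X-\frac{\rho_nf(X)}{\|\nabla f(X)\|^2+\theta_n}\nabla f(X).$$

They prove weak convergence, and strong convergence of a viscosity version, for small inertial terms under the assumptions

$$\inf_n\rho_n(4-\rho_n)>0,\qquad\theta_n\to0.\tag{1.1}$$

The first of these assumptions is also the one used in [6, 7].

At $(\rho_n,\theta_n)=(4,0)$ the step $R_n$ is a reflection. For related methods, this endpoint may be approached as long as a certain series diverges. Reich [11] proved such a result for the Mann iteration of a nonexpansive map, and Thao [14] for relaxed alternating projections between affine subspaces. Santamaria [12] recently gave necessary and sufficient relaxation conditions for extended Douglas–Rachford splitting. With

$$d_n=\rho_n(4-\rho_n+\theta_n),$$

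the natural candidate to replace (1.1) is therefore

$$\sum_n d_n=\infty.\tag{S}$$

We show that this candidate is wrong in Hilbert spaces. If $\inf_n\rho_n>0$, the exact condition is

$$\liminf_{n\to\infty}\,(d_n+\dots+d_{n+N-1})>0\quad\text{for some }N\ge1.\tag{W}$$

Thus all but one iteration in every hundred may use pure reflections. On the other hand, if $\theta_n\to0$, then no sequence $\rho_n\to4$ is allowed, however slowly it converges. For problems with closed range and nonnegative level functions, the failure is caused by the second gradient step of Algorithm 1.1: with one or three steps, (S) suffices. To our knowledge, these characterizations are new.

We follow the spectral measure of the iterate, as is customary for steepest descent; see [10]. The counterexamples use slow rotation through orthonormal directions, an idea familiar from Hundal's example [5] and its recent relatives [1, 2]. Those sequences converge weakly but not strongly, whereas here weak convergence itself fails. Our level functions are built from prescribed affine minorants, as in convex interpolation [13].

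## 2. Preliminaries

A *problem* always means data as above with $\Omega\ne\emptyset$, where $\lambda,\delta$ are continuous convex functions whose subdifferentials are bounded on bounded sets. We allow

$$0<\rho_n\le4,\qquad0\le\theta_n\le1.$$

Put $G(x,y)=Ax-By$ and $H=G^*G$, so that $\nabla f=H$. Write $R_nX=X-\tau_n(X)HX$, with $\tau_n(X)=0$ if $GX=0$. Fix an integer $m\ge1$ and let $T_n=R_n^m$.

Let $L_t$ be the spectral projection of $H$ for $[0,t]$. In particular, $L_0$ is the projection onto $\ker G$. For a finite set $I$ of indices we write $d(I)=\sum_{n\in I}d_n$, and similarly for other sequences. The letter $K$ denotes constants independent of $n$.

**Lemma 2.1** ([9]). *If $\lim_n\|X_n-X\|$ exists for every $X\in\Omega$ and all weak cluster points of $\{X_n\}$ lie in $\Omega$, then $\{X_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.2.** *Let $\Delta_n(X)=4\tau_n(X)f(X)-\tau_n(X)^2\|HX\|^2$.*

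(i) *$\Delta_n(X)\ge0$, and $\|R_nX-X^*\|^2=\|X-X^*\|^2-\Delta_n(X)$ for $X^*\in\ker G$.*

(ii) *On every bounded set, $d_n\big(\|R_nX-X\|^2+f(X)^2\big)\le K\Delta_n(X)$.*

(iii) *$L_0R_nX=L_0X$, and $\|L_tR_nX\|\le\|L_tX\|$ for every $t>0$.*

**Proof.** We may assume $GX\neq0$. Drop the index $n$ and put $\Gamma=\|HX\|^2$. The identity in (i) follows from $\langle HX,X-X^*\rangle=2f(X)$. Moreover,

$$\Delta=\frac{\rho f^2}{(\Gamma+\theta)^2}\big((4-\rho)\Gamma+4\theta\big)\ge0.$$

The last factor is at least $(4-\rho)(\Gamma+\theta)$, and also at least $\theta(\Gamma+\theta)/(\Gamma+1)$. Hence

$$\frac{d\,f^2}{\Gamma+\theta}\le(\Gamma+2)\Delta.$$

Since $\|RX-X\|^2+f^2\le(17+\Gamma)f^2/(\Gamma+\theta)$, we obtain (ii).

The step multiplies the spectral measure of $X$ by $(1-\tau s)^2$ and leaves $L_0X$ unchanged. If $\tau t\le2$, this factor is at most $1$ on $[0,t]$. If $\tau t>2$, it is at least $1$ on $(t,\infty)$, while the total mass does not increase by (i). In both cases the mass of $[0,t]$ does not increase. □

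Both algorithms below have the form

$$Z_n=X_n+\alpha_n(X_n-X_{n-1}),\quad S_n=P_{C_n\times Q_n}T_nZ_n,\quad X_{n+1}=\beta_nh(X_n)+(1-\beta_n)S_n,\tag{2.1}$$

where $h$ is a contraction of $E_1\times E_2$ and $\beta_n\in[0,1)$. Put

$$\epsilon_n=\|Z_n-X_n\|,\qquad p_n=T_nZ_n-S_n,\qquad\sigma_n=\|p_n\|^2+\sum_{i=0}^{m-1}\Delta_n(R_n^iZ_n).$$

Since $\Omega\subset C_n\times Q_n$, Lemma 2.2(i) gives

$$\|S_n-X^*\|^2\le\|Z_n-X^*\|^2-\sigma_n\qquad(X^*\in\Omega).\tag{2.2}$$

In the next two lemmas we assume that $\{X_n\}$ is bounded, $\epsilon_n\to0$ and $\beta_n\to0$. All intermediate points are then bounded too.

**Lemma 2.3.** *Let $l_j\to\infty$. If $GX_{l_j}\to0$ and $S_{l_j}-X_{l_j}\to0$, then all weak cluster points of $\{X_{l_j}\}$ lie in $\Omega$. Both hypotheses hold if $d_{l_j}>0$ and $\sigma_{l_j}/d_{l_j}\to0$.*

**Proof.** Since $S_l\in C_l\times Q_l$, we have $\lambda(x_l)\le K\|X_l-S_l\|$ and $\delta(y_l)\le K\|X_l-S_l\|$. The first assertion follows by weak lower semicontinuity. The second follows from Lemma 2.2(ii), the boundedness of $\{d_n\}$ and $\epsilon_n\to0$. □

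For an interval of integers $I=[n,n+N)$ define

$$\omega(I)=\min\{1/N,\ d(I)\}.$$

**Lemma 2.4.** *Let $I_j=[n_j,n_j+N_j)$, where $n_j\to\infty$ and $\omega(I_j)>0$. Suppose that*

$$\sigma(I_j)/\omega(I_j)\to0,\qquad\epsilon(I_j)+\beta(I_j)\to0.$$

*Then all weak cluster points of $\{X_{n_j}\}$ and of $\{X_{n_j+1}\}$ lie in $\Omega$.*

**Proof.** Choose $l_j\in I_j$ with $d_{l_j}>0$ and $\sigma_{l_j}/d_{l_j}\le\sigma(I_j)/d(I_j)$, and put $Y_j'=X_{l_j+1}$. By Lemma 2.3, $Y_j'-X_{l_j}\to0$, $GY_j'\to0$, and the weak cluster points of $\{Y_j'\}$ lie in $\Omega$.

Let $Y_j$ be $X_{n_j}$ or $X_{n_j+1}$. The passage from $Y_j$ to $Y_j'$ consists of gradient steps and of other moves. By the Cauchy–Schwarz inequality, the other moves have total length at most

$$\epsilon(I_j)+\sqrt{N_j\sigma(I_j)}+K\beta(I_j)\to0.$$

Lemma 2.2(i) and (iii) therefore give, for each $t>0$,

$$L_0(Y_j'-Y_j)\to0,\qquad\|Y_j'\|^2=\|Y_j\|^2+o(1),\qquad\|L_tY_j'\|^2\le\|L_tY_j\|^2+o(1).$$

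It follows that

$$\|Y_j-L_tY_j\|^2\le\|Y_j'-L_tY_j'\|^2+o(1)\le t^{-1}\|GY_j'\|^2+o(1)\to0.$$

Suppose that $Y_j\rightharpoonup Y$ along a subsequence. Passing to a further subsequence, let $Y_j'\rightharpoonup Y'\in\Omega$. Then $Y=L_tY$ for all $t>0$, so $Y=L_0Y=L_0Y'=Y'$. □

## 3. Weak convergence theorem

**Algorithm 3.1.** Choose $X_0,X_1$ and apply (2.1) with $\beta_n=0$, selecting $\alpha_n\ge0$ so that $\sum_n\epsilon_n<\infty$.

For $m=2$ this is Algorithm 1.1, and the inertial rule of [15, Theorem 3.1] guarantees $\sum_n\epsilon_n<\infty$.

We call $\{(\rho_n,\theta_n)\}$ *admissible* for a class of problems if every run of Algorithm 3.1 on every problem of the class converges weakly to a point of $\Omega$.

**Theorem 3.1.** *Let $m\ge1$ and $\inf_n\rho_n>0$.*

(i) *The parameters are admissible for all problems if and only if (W) holds. The same is true for the problems with compact $A$ and $B$.*

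(ii) *Consider the problems in which $G$ has closed range and $\lambda,\delta\ge0$. If $m$ is even, the parameters are admissible for this class if and only if (W) holds. If $m$ is odd, they are admissible if and only if (S) holds.*

(iii) *The parameters are admissible for all finite-dimensional problems if and only if (S) holds.*

**Proof.** The necessity statements are proved in Examples 5.1–5.3. We prove sufficiency here.

For $X^*\in\Omega$, inequality (2.2) gives $\|X_{n+1}-X^*\|\le\|X_n-X^*\|+\epsilon_n$. Hence $\lim_n\|X_n-X^*\|$ exists. Summing (2.2), we get $\sum_n\sigma_n<\infty$.

If (W) holds, Lemma 2.4 applies with $N_j=N$ to every sequence $n_j\to\infty$. Lemma 2.1 then gives weak convergence to a point of $\Omega$.

If (S) holds, then $\sigma_n/d_n\to0$ along a subsequence. By Lemma 2.3,

$$\liminf_n\|GX_n\|=0,\tag{3.1}$$

and some weak cluster point lies in $\Omega$. In finite dimensions the standard Fejér argument finishes the proof: the distance to that point converges, and tends to zero along a subsequence.

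It remains to treat odd $m$ in (ii). We show that above any fixed level the residual can fall only by summable amounts.

Choose $\mu>0$ with $\|G^*r\|\ge\mu\|r\|$ on $\operatorname{ran}G$. The step size $\tau_n(X)$ depends only on $r=GX$. Denote it by $\tau(r)$, and put $\Phi(r)=\tau(r)G^*r$. For $0\ne r\in\operatorname{ran}G$,

$$\tau(r)\le\frac2{\mu^2},\qquad\|\nabla\tau(r)\|\le\tau(r)\Big(\frac2{\|r\|}+\frac{2\|G\|}{\|G^*r\|}\Big).$$

Thus $\Phi$ is odd and Lipschitz on $\operatorname{ran}G$, with constant $10\|G\|/\mu^2$.

Fix $\varepsilon>0$; constants may now depend on it. Since $\inf_n\rho_n>0$, we have $\tau(r)\ge1/K$ whenever $\|r\|\ge\varepsilon$. Take a large $n$ with $\|GX_n\|\ge3\varepsilon$, and put

$$r_i=GR_n^iZ_n,\qquad q_i=r_i+r_{i+1},\qquad q=\Big(\sum_{i<m}\|q_i\|^2\Big)^{1/2}.$$

If $r_i\ne0$, then $\langle q_i,r_i\rangle=\Delta_n(R_n^iZ_n)/\tau(r_i)$, and so

$$\|r_{i+1}\|^2=\|r_i\|^2+\|q_i\|^2-2\Delta_n(R_n^iZ_n)/\tau(r_i).$$

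Because $\epsilon_n,\sigma_n\to0$, induction gives $\|r_i\|\ge\varepsilon$ for all $i\le m$, together with

$$\|r_m\|^2\ge\|r_0\|^2+q^2-K\sigma_n.\tag{3.2}$$

We have $Z_n-T_nZ_n=\sum_{i<m}\Phi(r_i)$. Since $m$ is odd, the first $m-1$ terms split into consecutive pairs, and $\|\Phi(r_i)+\Phi(r_{i+1})\|\le K\|q_i\|$. The last term equals $\tau(r_{m-1})G^*(q_{m-1}-r_m)$. Therefore

$$\|Z_n-T_nZ_n+\tau(r_{m-1})G^*r_m\|\le Kq.\tag{3.3}$$

If the first component of $p_n$ is nonzero, it is a positive multiple of $\xi_n$, and $\langle\xi_n,x_n-x_{n+1}\rangle=\lambda(x_n)\ge0$. The second component is treated in the same way. Hence

$$0\le\langle p_n,X_n-X_{n+1}\rangle=\langle p_n,(X_n-Z_n)+(Z_n-T_nZ_n)+p_n\rangle.$$

By (3.3), this implies $\langle Gp_n,r_m\rangle\le K\|p_n\|(\|p_n\|+\epsilon_n+q)$. We combine this with (3.2) and $GX_{n+1}=r_m-Gp_n$, and absorb the term containing $\|p_n\|q$ by Young's inequality. The result is

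$$\|GX_{n+1}\|^2\ge\|GX_n\|^2-K(\sigma_n+\epsilon_n).$$

The errors are summable. If $\|GX_n\|\ge4\varepsilon$ for some sufficiently large $n$, the residual therefore stays above $3\varepsilon$ forever, contrary to (3.1). So $GX_n\to0$.

As $\|\Phi(r)\|\le K\|r\|$ and $p_n\to0$, we also have $S_n-X_n\to0$. Lemmas 2.3 and 2.1 complete the proof. □

**Corollary 3.1.** *Let $\inf_n\rho_n>0$ and $\theta_n\to0$. The parameters are admissible for all problems if and only if there are $N$ and $\bar\rho<4$ such that every sufficiently late interval of $N$ indices contains one with $\rho_n\le\bar\rho$.*

*If $\rho_n\equiv4$, admissibility in finite dimensions is equivalent to $\sum_n\theta_n=\infty$. In Hilbert spaces a constant positive safeguard is then admissible, but no safeguard tending to zero is.*

**Proof.** When $\inf_n\rho_n>0$, the sequence $d_n$ is comparable to $4-\rho_n+\theta_n$. Apply Theorem 3.1. □

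## 4. Strong convergence theorem

**Algorithm 4.1.** Choose $X_0,X_1$ and apply (2.1), where $h$ is a $\nu$-contraction, $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $\epsilon_n=o(\beta_n)$.

For $m=2$ this contains the viscosity algorithm of [15]. Let $X^*$ be the fixed point of $P_\Omega h$, that is,

$$X^*\in\Omega,\qquad\langle h(X^*)-X^*,X-X^*\rangle\le0\quad(X\in\Omega).\tag{4.1}$$

In [15] this inequality is stated separately for the two components. Only their sum is valid in general. For example, if $\Omega=\{(t,-t):t\in\mathbb R\}$ and $h\equiv(1,1)$, the separate inequalities have no solution in $\Omega$.

**Theorem 4.1.** *Let $m\ge1$. Suppose that there are intervals $I_n=[n,n+N_n)$ with $\omega(I_n)>0$ and*

$$\beta(I_n)/\omega(I_n)\to0.\tag{V}$$

*Then Algorithm 4.1 converges strongly to $X^*$ on every problem.*

**Proof.** By (2.2),

$$\|X_{n+1}-X^*\|\le(1-(1-\nu)\beta_n)\|X_n-X^*\|+K\beta_n,$$

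so $\{X_n\}$ is bounded. Put $D_n=\|X_n-X^*\|^2$ and $\varsigma=1-\nu^2$. Convexity of the squared norm and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ give

$$D_{n+1}\le\beta_n\nu^2D_n+(1-\beta_n)\|S_n-X^*\|^2+2\beta_n\langle h(X^*)-X^*,X_{n+1}-X^*\rangle.$$

Hence, for large $n$,

$$D_{n+1}\le(1-\varsigma\beta_n)D_n+\beta_nb_n-\tfrac12\sigma_n,\tag{4.2}$$

where $b_n=2\langle h(X^*)-X^*,X_{n+1}-X^*\rangle+K\epsilon_n/\beta_n$.

Let $M=\sup_n|b_n|+\sup_nD_n$ and fix $\varepsilon>0$. We claim that for every large $n$,

$$b_n\le\varepsilon\qquad\text{or}\qquad\sigma(I_n)\ge2M\beta(I_n).\tag{4.3}$$

If both alternatives failed along a subsequence, (V) would give the hypotheses of Lemma 2.4 along it. Then (4.1) would give $\limsup b_n\le0$ along that subsequence, a contradiction.

Divide the large integers into consecutive blocks. A block starting at $n$ is $\{n\}$ if $b_n\le\varepsilon$, and is $I_n$ otherwise. By (4.2) and (4.3), each block $J=[n,n')$ satisfies

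$$D_{n'}\le(1-\varsigma\beta(J))D_n+\varepsilon\beta(J).$$

The numbers $\beta(J)$ tend to zero and have infinite sum. Thus $\limsup D_n\le\varepsilon/\varsigma$ along the starting points of the blocks. Inside a block, $D_n$ exceeds its starting value by at most $M\beta(J)$. Since $\varepsilon$ is arbitrary, $D_n\to0$. □

Condition (V) follows from (W), and hence from (1.1). It also holds in two further cases:

(a) $\beta_n=o(d_n)$, by taking $N_n=1$. This includes $\rho_n\equiv4$ with $\beta_n=o(\theta_n)$.

(b) $\beta_n=1/(2n)$, as in the experiment of [15], and each interval $[n,n+N_n)$ contains an index $l$ with $\rho_l=2$, where $N_n=o(\sqrt n)$. Indeed, then $\beta(I_n)/\omega(I_n)\le N_n^2/(2n)$.

For even $m$, neither order can be improved.

**Theorem 4.2.** *Let $m$ be even.*

(i) *If $d_n=O(\beta_n)$, there are a finite-dimensional problem, a constant $h$ and a run of Algorithm 4.1 that does not converge to a solution.*

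(ii) *Let $\beta_n=1/(2n)$ and $0<\varepsilon\le1$. There are $\rho_n\in[2,4)$ and $\theta_n\in(0,1)$, with $\theta_n\to0$, having both of the following properties. Every sufficiently late interval $[n,n+\varepsilon\sqrt n)$ contains an index $l$ with $\rho_l=2$. For some problem and some constant $h$, a run of Algorithm 4.1 does not converge weakly.*

**Proof.** See Examples 5.1 and 5.4. □

## 5. Counterexamples

In this section $E_2=E_1$, $B=0$, $\delta=0$ and $\alpha_n=0$. The variable $y$ then has no influence on $x$. We regard $H=A^*A$ and $T_n$ as maps of $x$ alone. The contraction is a constant $(h,h)$, and we take $h=0$ for Algorithm 3.1.

Two lemmas allow us to prescribe the iterates first and construct the constraint afterwards.

**Lemma 5.1.** *Let $\{x_n\}$ be a bounded finite or infinite sequence, and let $\ell_n$ be continuous affine functions with $\ell_n(0)\le0<\ell_n(x_n)$. Suppose that a possibly empty set $J$ of indices has the following properties.*

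(a) *If $n\notin J$, then $\ell_n(x_l)\le0$ for all $l>n$.*

(b) *The functions $\ell_n$, $n\in J$, have a common Lipschitz constant. They satisfy $\ell_n(x_n)\ge2$, $\ell_n(x_l)\le1$ for $l\in J\setminus\{n\}$, and $\ell_n(x_l)\le0$ for $l\notin J$.*

*Then there are $\kappa_n>0$ such that $\lambda=\max\{0,\sup_n\kappa_n\ell_n\}$ is convex and Lipschitz, $\lambda(0)=0$, and $\lambda=\kappa_n\ell_n$ near $x_n$. In particular, $C_n=\{\ell_n\le0\}$.*

**Proof.** Take $\kappa_n=1$ on $J$. For $n\notin J$, choose $\kappa_n$ recursively so small that $\kappa_n\ell_n$ is $1$-Lipschitz, is at most $1$ at every $x_l$, and satisfies

$$\kappa_n\ell_n(x_l)\le\tfrac12\kappa_l\ell_l(x_l)\qquad(l<n).$$

At each $x_l$, all the other functions are then at most half of $\kappa_l\ell_l(x_l)>0$. The common Lipschitz bound gives the conclusion. □

Now let $A$ act on a Hilbert space $F$. A *plan* is a pair of bounded sequences $u_n,s_n\in F$ with

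$$u_{n+1}=\beta_nh+(1-\beta_n)s_n.$$

Put $w_n=T_nu_n-s_n$ and $\gamma_n=\prod_{l<n}(1-\beta_l)$. Define the *defect*

$$\eta_n=\max\Big\{0,\ \langle w_n,s_n-u_n\rangle,\ \sup_{u\in\{0,h,s_{n+1},s_{n+2},\dots\}}\langle w_n,u-s_n\rangle\Big\}.$$

For Algorithm 3.1 we have $s_n=u_{n+1}$ and $\gamma_n=1$.

**Lemma 5.2.** *Suppose that $\sum_n\eta_n/\gamma_n^2<\infty$, and extend $A$ by zero to $E_1=F\oplus\ell^2$. Then there are a Lipschitz convex function $\lambda\ge0$ with $\lambda(0)=0$ and a run of (2.1) with $x_n-u_n\to0$. If $w_n=0$ for all large $n$, the space $\ell^2$ can be replaced by a finite-dimensional space.*

**Proof.** Let $k_1,k_2,\dots$ be the standard basis of $\ell^2$. Put $t_0=0$ and $t_n=(\eta_n/\gamma_n^2+2^{-n})^{1/2}$. Define

$$x_n=u_n+\gamma_n\Big(t_{n-1}k_{n-1}+2\sum_{l\ge n}t_lk_l\Big),\qquad\hat s_n=s_n+\gamma_n\Big(t_nk_n+2\sum_{l>n}t_lk_l\Big).\tag{5.1}$$

Then $x_n-u_n\to0$ and $x_{n+1}=\beta_nh+(1-\beta_n)\hat s_n$. Set

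$$p_n=T_nx_n-\hat s_n=w_n+\gamma_n(t_{n-1}k_{n-1}+t_nk_n),\qquad\ell_n(x)=\langle p_n,x-\hat s_n\rangle.\tag{5.2}$$

The projection of $T_nx_n$ onto $\{\ell_n\le0\}$ is $\hat s_n$. Furthermore,

$$\ell_n(x_n)=\langle w_n,u_n-s_n\rangle+\gamma_n^2(t_{n-1}^2+t_n^2)>0,$$

$$\ell_n(x)=\langle w_n,x-s_n\rangle-\gamma_n^2t_n^2\le0\qquad\text{for }x\in\{0,h,\hat s_{n+1},\hat s_{n+2},\dots\}.$$

Since $\ell_n(\hat s_n)=0$, taking convex combinations gives $\ell_n(x_l)\le0$ for $l>n$. Apply Lemma 5.1 with $J=\emptyset$.

If $w_n=0$ for $n>n_0$, where $n_0\ge1$, take $t_n=0$ for $n>n_0$ and use only $\ell_1,\dots,\ell_{n_0+1}$. For $n>n_0+1$ we have $T_nx_n=\hat s_n\in C\subset C_n$, so the projection does nothing. □

**Example 5.1** (necessity of (S), and Theorem 4.2(i)). Let $F=\mathbb R$ and $A=1$. Then $R_nx=q(x)x$, where

$$q(x)=1-\frac{\rho_n}2\,\frac{x^2}{x^2+\theta_n}.$$

For $|x|\ge1$ we have $0\le1-q(x)^2\le d_n$, and $q$ varies by at most $d_n/2$ on this set. Consequently, if $md_n\le\frac12$ and $|x|\ge2$, then

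$$(1-md_n)|x|\le|T_nx|\le|x|,$$

and $T_nx$ has the sign of $x$ when $m$ is even.

If (S) fails, choose $n_0$ with $m\sum_{n>n_0}d_n\le\frac12$. Take $\beta_n=0$, $u_n=4$ for $n\le n_0+1$, and $u_{n+1}=T_nu_n$ for $n>n_0$. Then $|u_n|\ge2$ for all $n$.

Next suppose that $m$ is even and $d_n\le K\beta_n$. Choose $n_0$ with $mK\beta_n\le\frac12$ for $n>n_0$. Take $h=2(mK+1)$, $u_1=2$, $s_n=2$ for $n\le n_0$, and $s_n=T_nu_n$ afterwards. Then $u_n\ge2$ for all $n$, because

$$\beta_nh+2(1-\beta_n)(1-mK\beta_n)\ge2.$$

In both cases Lemma 5.2 gives a finite-dimensional problem with $\lambda,\delta\ge0$ and $\liminf_n\|Ax_n\|\ge2$. □

The remaining examples use three observations. Let $\bar R$ be the step with $(\rho,\theta)=(4,0)$, and put $\bar T=\bar R^m$. If $Hx\ne0$, then $\bar Rx$ is the reflection of $x$ in the hyperplane $(Hx)^\perp$.

*Approximation.* The map $\bar R$ preserves the distance to $\ker A$. Hence, for each fixed $x$, the result of $m$ steps with parameters $(\rho,\theta)$ tends to $\bar Tx$ as $(\rho,\theta)\to(4,0)$. Suppose that $\inf_n\rho_n>0$ and (W) fails. Then there are arbitrarily late intervals, of any prescribed length, on which $T_n$ is as close to $\bar T$ as we wish at finitely many prescribed points.

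*Quarter turns.* Let $a,a'$ be orthonormal and $\vartheta=\pi/(2N)$. A quarter turn from $a$ to $a'$ is the list of points

$$\cos(i\vartheta)\,a+\sin(i\vartheta)\,a',\qquad0\le i\le N.$$

For consecutive points $u_n,u_{n+1}$ of this list, $w=u_n-u_{n+1}$ is a positive multiple of $\sin t\,a-\cos t\,a'$, where $t=(i+\frac12)\vartheta$. Therefore

$$\langle w,u-u_{n+1}\rangle=\langle w,u\rangle+\tfrac12\|w\|^2\le\tfrac12\vartheta^2\tag{5.3}$$

if $u$ is a later point of the list, or if $\langle u,a\rangle=0\le\langle u,a'\rangle$. Also $\langle w,u_{n+1}-u_n\rangle\le0$.

*Transfer.* Let $c,g$ be unit vectors with $Hc=2c$ and $Hg=3g$. Consider a point of $\ker A+\operatorname{span}\{c,g\}$ whose coordinates have ratio $t=x_g/x_c$. The map $\bar R$ multiplies $x_c$ and $x_g$ respectively by

$$-\frac{4+3t^2}{4+9t^2},\qquad-\frac{8+9t^2}{4+9t^2}.\tag{5.4}$$

So for even $m$ and $x_c,x_g>0$, the map $\bar T$ preserves positivity, does not decrease $x_g$, and multiplies $t$ by at least $4$. If $t\ge1$, it multiplies $x_c$ by at most $(7/13)^2<1/3$. If $x_c=0$ or $x_g=0$, it fixes the point.

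**Example 5.2** (closed range, even $m$). Assume that $\inf_n\rho_n>0$ and (W) fails. Let $F$ have the orthonormal basis $c,e_1,g_1,e_2,g_2,\dots$, and let $A=H^{1/2}$, where

$$Hc=2c,\qquad Hg_j=3g_j,\qquad He_j=0.\tag{5.5}$$

The range of $A$ is closed. With $N=2^j$, the $j$th cycle of the plan consists of the following moves.

1. Make a quarter turn from $e_j$ to $c$.
2. Jump to $\cos\vartheta\,c+\sin\vartheta\,g_j$.
3. Iterate $\bar T$ until the next image would be within distance $\vartheta$ of $g_j$, and jump to $g_j$ instead.
4. Make a quarter turn from $g_j$ to $e_{j+1}$.

By (5.4) the cycle is finite. All its points have norm one and nonnegative coordinates.

With $\bar T$ in place of $T_n$, the quarter turns have total defect at most $N\vartheta^2$ by (5.3). Each jump has defect at most $2\vartheta$, and the other moves have none.

Place the cycles successively on intervals where $\sum\|T_nu_n-\bar Tu_n\|\le2^{-j}$. While waiting for cycle $j$, keep $u_n=e_j$, which gives $w_n=0$ for all parameters. Then $\sum_n\eta_n<\infty$.

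Lemma 5.2 yields a run with one subsequence converging weakly to $0$ and another converging in norm to $c$. □

**Example 5.3** (compact operator, every $m$). Assume again that $\inf_n\rho_n>0$ and (W) fails. The orthonormal basis of $F$ now consists of vectors $c,e_1,e_2,\dots$ in $\ker A$ and, for each $j$, a separate family $v_0,\dots,v_{2N+3}$, where $N=4^{j+6}$. Set

$$Hv_i=2^{-j}\Lambda^{i-2N-3}v_i,$$

where $\Lambda=\Lambda_j>1$ will be large. The operator $A=H^{1/2}$ is compact.

*Step 1: small perturbations control the reflections.* Let $k\in\ker A$, $a>0$ and $i\le2N+2$. As $\Lambda\to\infty$,

$$\bar T\big(k+av_i+\Lambda^{-1/3}v_{2N+3}\big)\to k+av_i.\tag{5.6}$$

Indeed, at each of the $m$ steps the last coordinate dominates both $f$ and $\|\nabla f\|^2$. It is multiplied by $-1+o(1)$, while the coordinate of $v_i$ is multiplied by $1-O(1/\Lambda)$.

Also, for each $b\in[0,a)$ there is $z\in\mathbb R$ such that

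$$\bar T\big(k+av_i+z\Lambda^{-m}v_{i+1}\big)\to k+bv_i+\sqrt{a^2-b^2}\,v_{i+1}.\tag{5.7}$$

To see this, rescale the two eigenvalues to $1$ and $\Lambda$, which does not change $\bar R$. In each of the first $m-1$ steps the second coordinate is $O(\Lambda^{-2})$, so the step size tends to $2$. Before the last step, the pair of coordinates therefore tends to $((-1)^{m-1}a,0)$, and the gradient tends to $((-1)^{m-1}a,(-2)^{m-1}z)$. Choose $z$ so that this gradient is parallel to $((-1)^{m-1}a-b,-\sqrt{a^2-b^2})$. This is possible because $b<a$, and the last reflection then gives (5.7).

*Step 2: the limiting cycle.* For $0\le i\le2N$ put

$$\phi_i=\frac{\min\{i,2N-i\}}{2N},\qquad a_i=\big(1-iN^{-3/2}-\phi_i^2\big)^{1/2}\in[\tfrac34,1].$$

We prescribe points $\bar u_n$ and images $\bar z_n$, and write $\bar w_n=\bar z_n-\bar u_{n+1}$.

(a) Make a quarter turn from $e_j$ to $v_0$, with $\bar z_n=\bar u_n$.

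(b) Move from $v_0$ to $v_1$, with $\bar z_n=v_1$.

(c) For $0\le i<2N$, move from $\phi_ic+a_iv_{i+1}$ to $\phi_{i+1}c+a_{i+1}v_{i+2}$, with

$$\bar z_n=\phi_ic+\frac4Nv_{i+1}+\Big(a_i^2-\frac{16}{N^2}\Big)^{1/2}v_{i+2}.$$

(d) Move from $a_{2N}v_{2N+1}$ to $v_{2N+2}$, with $\bar z_n=a_{2N}v_{2N+2}$.

(e) Make a quarter turn from $v_{2N+2}$ to $e_{j+1}$, with $\bar z_n=\bar u_n$.

As before, the plan waits at $e_j$ before cycle $j$. Let $J$ be the set of indices of the moves (c) in all cycles. We have $\bar w_n=0$ in (b) and $\|\bar w_n\|\le2N^{-1/2}$ in (d). Together with (5.3), this shows that the limiting defects outside $J$ sum to $O(N^{-1/2})$ in cycle $j$.

For a move (c), the formula for $a_i$ gives

$$N\bar w_n=\pm\tfrac12c+4v_{i+1}+z_iv_{i+2},\qquad|z_i|\le1.$$

Since $\|\bar z_n\|=\|\bar u_n\|$, we also have

$$N\langle\bar w_n,\bar u_{n+1}\rangle=\tfrac N2\big(N^{-3/2}-\|\bar w_n\|^2\big)\in\big[\tfrac14N^{-1/2},\tfrac12N^{-1/2}\big].$$

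Each of $v_1,\dots,v_{2N+1}$ occurs in only one point of the limiting plan. Moreover, $c$ occurs only at indices in $J$, with coefficient in $[0,\frac12]$. Hence $\bar\ell_n(u)=N\langle\bar w_n,u-\bar u_{n+1}\rangle$ satisfies

$$\begin{aligned}
&\bar\ell_n(\bar u_n)\ge\tfrac52,\qquad \bar\ell_n(\bar u_l)\le\tfrac14\quad(l\in J,\ l\ne n),\\
&\bar\ell_n(\bar u_l)=\bar\ell_n(0)\le-\tfrac14N^{-1/2}\quad(l\notin J,\ l\ne n+1).
\end{aligned}\tag{5.8}$$

*Step 3: the actual run.* Leave $e_j$ and $e_{j+1}$ unchanged. Obtain the other points $u_n$ from $\bar u_n$ by adding the perturbation in (5.6) for moves (a) and (e), and the one in (5.7) for moves (b)–(d). First choose $\Lambda$, and then the interval occupied by the cycle, so that throughout the cycle

$$\|u_n-\bar u_n\|\le N^{-3},\qquad\|w_n-\bar w_n\|\le N^{-3},\qquad2^{-n}\le N^{-3}.$$

The perturbations made in other cycles are orthogonal to $\bar w_n$. Therefore

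$$\big|\langle w_n,u_l-u_{n+1}\rangle-\langle\bar w_n,\bar u_l-\bar u_{n+1}\rangle\big|\le6N^{-3}\tag{5.9}$$

for every $l$, and also with $u_l,\bar u_l$ replaced by $0$. In particular, $\sum_{n\notin J}\eta_n<\infty$.

Define $x_n$ and $\ell_n$ by (5.1) and (5.2), with $t_n^2=\eta_n+2^{-n}$ outside $J$ and $t_n=0$ on $J$. For $n\notin J$, the proof of Lemma 5.2 verifies the requirements of Lemma 5.1.

Let $n\in J$. The preceding move is of type (b) or (c), so $t_{n-1}^2\le7N^{-3}$. Thus $N\ell_n$ is $6$-Lipschitz. By (5.9), its values at $x_l$ and at $0$ differ from $\bar\ell_n(\bar u_l)$ and $\bar\ell_n(0)$ by at most

$$N(6N^{-3}+2t_{n-1}^2)\le20N^{-2}<\tfrac14N^{-1/2}.$$

Also $\ell_n(x_{n+1})=0$ exactly. By (5.8), Lemma 5.1 applies with $N\ell_n$ in place of $\ell_n$ on $J$.

Hence $\{x_n\}$ is a run of Algorithm 3.1. It has the two weak cluster points $0$ and $c/2$, although $Ax_n\to0$. □

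The choice $B=0$ in Examples 5.2 and 5.3 is only a convenience. Take both operators equal to $A/\sqrt2$, and take the level functions $\lambda(\sqrt2x)$ and $\lambda(-\sqrt2y)$. Then $(x_n,-x_n)/\sqrt2$ is a run for the new problem.

**Example 5.4** (Theorem 4.2(ii)). Let $m$ be even. Use the operator (5.5), with $h=c$ and $\beta_n=1/(2n)$. Put $b=\varepsilon/4$ and $a_*=b^2/100$. Starting from a large $n_1$, define

$$N=N_j=\lceil b\sqrt{n_j}\,\rceil,\qquad n_{j+1}=n_j+3N+2,\qquad\vartheta=\pi/(2N).$$

At first let $\theta_n=0$ for all $n$. Let $\rho_n=2$ for $n<n_1$ and for $n=n_{j+1}-1$, and let $\rho_n=4$ otherwise. The required gap property holds, since $3N+2\le\varepsilon\sqrt{n_j}$.

Take $u_1=e_1/\gamma_{n_1}$ and $s_n=T_nu_n$ for $n<n_1$. Then $u_{n_1}=e_1+\beta_{n_1-1}c$. On $[n_j,n_{j+1})$ choose $s_n$ as follows.

1. For $i=1,\dots,N$, project $T_nu_n$ onto the hyperplane through $0$ with normal $\sin(i\vartheta)e_j-\cos(i\vartheta)c$.
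2. Once, put $s_n=u_n+n^{-3}g_j$.
3. For $N$ iterations, put $s_n=T_nu_n$.
4. For $i=1,\dots,N$, project $T_nu_n$ onto the hyperplane through $0$ with normal $\sin(i\vartheta)g_j-\cos(i\vartheta)e_{j+1}$.
5. Once, with $\rho_n=2$, put $s_n=T_nu_n$.

Since $\|s_n\|\le\|u_n\|+n^{-3}$, we have $\|u_n\|\le3$ for $n\ge n_1$. Throughout cycle $j$, $\beta_n=(1+o(1))b^2/(2N^2)$. Here and below, the estimates are uniform in $j$ as $n_1\to\infty$, with constants depending on $b$.

Suppose that $u_{n_j}$ is a nonnegative combination of $e_j$ and $c$, with norm at least $a_*$ and $c$-coordinate $\beta_{n_j-1}$. We check successively that each move of the cycle satisfies

$$\|s_n\|\ge\cos(2\vartheta)\|u_n\|.\tag{5.10}$$

While doing so we may use $\|u_n\|\ge a_*/2$, because

$$\big((1-\beta_{n_j})\cos2\vartheta\big)^{3N+2}\ge1-17/N.\tag{5.11}$$

In phase 1, $T_nu_n=u_n$, and the viscosity step turns the point towards $c$ by an angle $O(N^{-2})<\vartheta$. Before move $i$, the angle from $e_j$ thus lies in $[(i-1)\vartheta,i\vartheta)$. This proves (5.10). It also gives

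$$\|u_{n+1}\|\ge(1-\beta_n)\|s_n\|+\beta_n\sin(i\vartheta).\tag{5.12}$$

In phases 2 and 3, (5.10) is immediate. At the start of phase 3, the ratio $q=x_c/x_g$ of the coordinates of $u_n$ is $O(N^6)$. The map $\bar T$ replaces it by some $q'\le q/4$. The viscosity step then adds at most $4\beta_n(1+q')/a_*$. The new ratio is therefore at most $q/2+O(N^{-2})$. After $N$ iterations, $x_c=O(N^{-2})$.

Before move $i$ of phase 4, the component of $u_n$ in the plane of $g_j,e_{j+1}$ makes the angle $(i-1)\vartheta$ with $g_j$. Thus

$$x_g\ge(a_*/2-x_c)\sin\vartheta\ge x_c.$$

By (5.4), the next $c$-coordinate is at most $x_c/3+\beta_n$, so it remains $O(N^{-2})$. The reflections increase $x_g$ by an amount between $0$ and $x_c$. Hence

$$\|w_n\|\le\|u_n\|\sin\vartheta+x_c\le\|u_n\|\sin2\vartheta,$$

which proves (5.10).

Finally, phase 5 removes the coordinate $x_c=O(N^{-2})$. So (5.10) holds again, and $u_{n_{j+1}}$ has the required form.

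Since $\sum_{i=1}^N\sin(i\vartheta)\ge2N/\pi$, the last terms in (5.12) sum to at least $b^2/(4N)=25a_*/N$. By (5.10) and (5.11),

$$\|u_{n_{j+1}}\|\ge(1-17/N)(1+25/N)a_*\ge a_*.$$

This completes the induction.

In phases 1 and 4, both $u_n$ and $T_nu_n$ have positive inner product with the stated normal. The points $0$, $c$ and all later $s_l$ have nonpositive inner product with it. So these moves have zero defect. Phase 2 has defect $O(n^{-3})$, and $w_n=0$ at all other indices.

Now keep the plan fixed and alter the parameters. Choose $\theta_n\in(0,1/n)$, and replace each $\rho_n=4$ by a number in $(3,4)$, so that $T_nu_n$ changes by at most $n^{-3}$. At the indices with $\rho_n=4$ this is possible by the approximation property. At the others it is possible because $R_n$ sends $x_c$ to $x_c\theta_n/(4x_c^2+\theta_n)$.

Then $\eta_n=O(n^{-3})$, while $\gamma_n^{-2}=O(n)$. Lemma 5.2 gives a run with $x_{n_j}\rightharpoonup0$ and $\liminf_j\langle x_{n_j+N_j},c\rangle\ge a_*/2$. This run does not converge weakly. □

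## 6. Conclusions

1) When $\inf_n\rho_n>0$, condition (1.1) in the weak convergence theorem of [15] can be weakened to (W) and no further, for any fixed number of gradient steps. The series condition (S) is exact in finite dimensions.

2) For problems with closed range and nonnegative level functions, again with $\inf_n\rho_n>0$, the exact condition is (S) for an odd number of gradient steps and (W) for an even number. On this class, the second gradient step strictly reduces the set of admissible parameters.

3) The viscosity algorithm converges strongly under (V). For even $m$, neither the order $\beta_n=o(d_n)$ nor the gap length $o(\sqrt n)$ for $\beta_n=1/(2n)$ can be improved.

We have not characterized admissibility when $\inf_n\rho_n=0$, and we do not claim that (V) is necessary for every parameter sequence. The counterexamples use relaxed projections and nonsmooth level functions. They do not settle the corresponding questions for exact projections onto $C$ and $Q$.
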